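# Spectral Replay: Off-Policy Evaluation in Polynomial Time at Any Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A primal-dual spectral representation describes the transition kernel of a target policy by its density with respect to the data distribution. That distribution is unknown, so even the exact representation does not determine the MDP. We quantify what this costs in off-policy evaluation. Our estimator, SpectralReplay, assembles trajectories from logged transitions by rejection sampling and runs in time polynomial in the sample size and the class size. For a class $\mathcal F$ of representations, concentrability $C$ and true rank $d$, it reaches accuracy $\varepsilon$ at constant confidence from

$$O\left(\frac{C}{1-\gamma}\Big(\frac1{\varepsilon^2}+\frac{\log|\mathcal F|+\tilde O(d)}{\varepsilon}\Big)\right)$$

transitions. The rank enters only through a *replay cost*, which can be small at infinite rank. No structure is required of the initial distribution or the reward. The first two terms are optimal up to constants, and the third is optimal up to logarithms when the horizon is at least $\log d$. This strengthens the main theorem of Hu et al. (2024), and also corrects it: its assumptions do not permit an error bound that is uniform in the rank.

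## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a target policy, given transitions logged by another policy. Estimators of the DICE family (Nachum et al., 2019) avoid products of importance weights by solving a saddle-point problem, which is hard for general function classes.

Hu et al. (2024) made this problem convex-concave. They factor the density of the target transition kernel with respect to the data distribution, and learn the factors from a finite class $\mathcal F$. They assume that the reward and the initial distribution are linear in the factors. Their main theorem bounds the error of the resulting estimator, SpectralDICE, by a constant times

$$\frac{C}{1-\gamma}\sqrt{\frac{\log(1/\delta)}N}+\frac{C}{(1-\gamma)^2}\,\xi. \tag{1}$$

Here $\xi$ is the $L^1$ error of the learned kernel, which is of order $\sqrt{\log(|\mathcal F|/\delta)/N}$ under further regularity conditions. The sample complexity is then of order $C^2(1-\gamma)^{-4}\varepsilon^{-2}\log|\mathcal F|$.

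Such a representation is less informative than a model. One cannot plan or simulate with a density whose reference measure is known only through samples. Bound (1) has no term for this missing information, which leaves the following question.

> *How many transitions does it take to turn a spectral representation into a policy value, and does an efficient algorithm achieve that number?*

**Contributions.** Write $B=C/(1-\gamma)$.

- **An efficient estimator at any rank.** At constant confidence, SpectralReplay has error of order $\sqrt{B/N}+(B\log(2|\mathcal F|)+\mathsf R\sqrt{\log N})/N$. The replay cost $\mathsf R$ is at most $Bd$ at rank $d$. It is also at most $\|k\|_\infty/(1-\gamma)$ at any rank, where $k$ is the true density.
- **Fewer assumptions.** We drop the linear initial distribution, the linear reward, finite rank and the regularity conditions. The estimator does not need to know $C$, the rank or the behavior policy.
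- **The cost of the rank.** Even when the representation is known exactly, every estimator has worst-case error of order at least $\min\{1,Bd/(N\log d)\}$ at long horizons. The other two terms of our bound are also necessary.

### 1.1 Related Work

**Off-policy evaluation.** Class complexity is known to enter only at higher order in several other models. Kallus and Uehara (2022) show this asymptotically. Uehara et al. (2021) give a finite-sample version for minimax estimators, with realizable and complete classes of values and weights and bounded one-step ratios. Li and Jiang (2026) obtain a dimension-free leading term from finite-horizon trajectories and a realizable value class. Van der Laan and Kallus (2026) work with a realizable occupancy ratio. Our assumptions supply no small class containing the value function or the ratio, and we determine the horizon and coverage factors of the higher-order terms too.

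**Spectral representations.** Duan and Wang (2020) and Amortila et al. (2026) treat known, finite-dimensional features. Huang et al. (2023) use density features. The likelihood-based guarantees of Uehara and Sun (2021) and Wang et al. (2024) require fully specified kernels and carry the class size in the leading term.

**Replay and proof tools.** Evaluation by rejection sampling appears in Li et al. (2011) and Mandel et al. (2016). Dynamic programming on sampled states goes back to Rust (1997), and truncated rejection sampling is analyzed by Block and Polyanskiy (2023). We use the cut-and-paste identity of Bar-Yossef et al. (2004), Hellinger subadditivity (Jayram, 2009; Foster et al., 2024), and residual balancing (Athey et al., 2018; Hirshberg and Wager, 2021). Our variance lemma is in the spirit of the revealment bound of Schramm and Steif (2010), but it counts only the items an algorithm accepts, however many it reads.

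## 2 Preliminaries

**Notations.** We write $\nu[f]=\int f\,d\nu$. The symbol $\lesssim$ hides universal constants, also denoted $c$. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $H^2\le\|P-P'\|_1\le2H$. For numbers $p,p'\ge0$ and functions $|g|\le1$,

$$p'\le2p+2(\sqrt p-\sqrt{p'})^2,\qquad |P[g]-P'[g]|\le P[g^2]+2H^2(P,P'). \tag{2}$$

The second inequality follows from $|p-p'|\le2\sqrt p\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2$.

**Markov decision processes.** Let $\mathcal X=\mathcal S\times\mathcal A$ be a standard Borel space, $r:\mathcal X\to[0,1]$ the reward and $\gamma\in(0,1)$ the discount. The target policy $\pi$ induces a Markov chain $x_0,x_1,\dots$ on $\mathcal X$ with initial law $p_0$ and kernel $P$. Let $T$ be independent of the chain, with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The occupancy measure $d^\pi$ is the law of $x_T$. The normalized value and $Q$-function are

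$$\rho=\mathbb E\,r(x_T),\qquad q(x)=\mathbb E[r(x_T)\mid x_0=x].$$

**Off-policy evaluation.** We observe $N$ independent transitions $(s,a,s')$ with $(s,a)\sim\nu$. The law $\nu$ is unknown; it may be the occupancy $d^{\pi_{\rm b}}$ of a behavior policy. Drawing $a'\sim\pi(\cdot|s')$ turns each transition into a pair $(X,X')$ with $X\sim\nu$ and $X'\sim P(\cdot|X)$. The learner knows $r$ and $\gamma$ and can sample from $p_0$ and $\pi$.

**Assumption 1 (concentrability).** $d^\pi\le C\nu$.

With $B=C/(1-\gamma)\ge1$, the flow equation $d^\pi=(1-\gamma)p_0+\gamma d^\pi P$ gives

$$p_0\le B\nu,\qquad\gamma\,p_0P\le B\nu,\qquad\gamma\,d^\pi P\le C\nu. \tag{3}$$

**Spectral representation.** Hu et al. write $P(dy|x)=k(x,y)\nu(dy)$ with $k(x,y)=\phi(x)^\top\mu^\pi(y)$. We use only the product $k$, and call it the *representation*. It has rank at most $d$ if it factors in this way through $\mathbb R^d$. We do not require a factorization.

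**Assumption 2 (realizability).** The learner is given a finite class $\mathcal F\ni k$. Every $k'\in\mathcal F$ is nonnegative and satisfies $\int k'(x,y)\nu(dy)=1$ for all $x$.

These are the concentrability and realizability assumptions of Hu et al. We make no others.

## 3 SpectralReplay: OPE by Replaying Logged Transitions

### 3.1 The Replay Cost

Given $k$, one can simulate a step from $x$ by scanning the data and accepting a point $y$ with probability proportional to $k(x,y)$. The following quantity measures how much data one trajectory consumes:

$$\mathsf R_m=\frac{\gamma}{1-\gamma}\,\mathbb E\max_{j\le m}k(X,Y_j),$$

where $X\sim d^\pi$ and $Y_1,\dots,Y_m\sim\nu$ are independent.

**Lemma 1.** We have $\mathsf R_m\le\|k\|_\infty/(1-\gamma)$, and $\mathsf R_m/m\to0$ as $m\to\infty$. If $k$ has rank at most $d$, then $\mathsf R_m\le Bd$.

Giving each trajectory its own data would yield about $N/\mathsf R_m$ trajectories and put the rank in the leading term. We let all trajectories share the data.

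### 3.2 Three Kinds of Replay

Let $\hat k\in\mathcal F$ be a learned representation. From a *pilot* sample $Y_1,\dots,Y_m\sim\nu$, set

$$\kappa(x)=\max\Big\{1,\max_{j\le m}\hat k(x,Y_j)\Big\},\qquad b(x,y)=\min\Big\{1,\frac{\kappa(x)}{\hat k(x,y)}\Big\},\qquad\bar k=b\hat k,$$

with $b=1$ where $\hat k=0$. Thus $\bar k=\min\{\hat k,\kappa\}$.

Let $Z_1,\dots,Z_{2n}$ be a *stream* of logged pairs. Let $I$ be one of the sets $\emptyset$, $\mathrm{odd}=\{1,3,\dots\}$ and $\mathrm{even}=\{2,4,\dots\}$. A *replay of type $I$ from $x_0$* draws $T$ and a uniform index $J\in\{1,\dots,n\}$. It sets $t=0$ and reads $Z_J,Z_{J+1},\dots$ as long as $t<T$. On reading $(y,y')$ it acts as follows.

1. It accepts the item with probability $\bar k(x_t,y)/(2\kappa(x_t))$. A rejected item has no effect.
2. On acceptance, it increments $t$ and sets $x_t=y$. If now $t\in I$ and $t<T$, it increments $t$ again and sets $x_t=y'$.

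The output is $r(x_T)$, or $0$ if the stream ends first. The steps that leave at times in $I$ are therefore real, and the others are simulated.

Let $\hat\rho_I$ be the average output of $n$ replays of type $I$ from $x_0\sim p_0$. They share the stream and are otherwise independent. Let $\hat q(x)$ be the corresponding average for type $\emptyset$ and start $x$. We reuse the same random numbers for all $x$, so $\hat q$ is a function from $\mathcal X$ to $[0,1]$.

The combination $\hat\rho_{\rm odd}+\hat\rho_{\rm even}-\hat\rho_\emptyset$ cancels the first-order error of $\hat k$ at every step except the first.

### 3.3 Correcting the First Step

The first step needs separate treatment because $dp_0/d\nu$ is unknown. Take three further samples of size $n$: logged pairs $(X_i,X_i')$, and points $V_j\sim\nu$ and $V_j'\sim\nu$. Let $\hat p_0$ be the empirical law of $n$ draws from $p_0$. For $k'\in\mathcal F$ define

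$$\hat\Delta_{k'}(x)=\operatorname{clip}_{[-1,1]}\Big(\frac1n\sum_j\hat q(V_j)\,b(x,V_j)\,\big(\min\{k',2\hat k\}-\hat k\big)(x,V_j)\Big).$$

For $u\in[0,\infty)^n$ write $\langle u,f\rangle=\frac1n\sum_iu_if(X_i)$ and $K_u(y)=\langle u,\bar k(\cdot,y)\rangle$. Given a bound $\alpha\in(0,2]$ on the learning error, consider the convex function

$$\begin{aligned}\Omega(u)={}&\max_{k'\in\mathcal F}\Big(\big|\langle u,\hat\Delta_{k'}\rangle-\hat p_0[\hat\Delta_{k'}]\big|-\langle u,\hat\Delta_{k'}^2\rangle\Big)_+\\&+\alpha\|u\|_\infty+\frac{\langle u,\kappa\rangle}m+\frac{\|u\|_2}n+\frac1n\Big(\sum_jK_u(V_j)^2\Big)^{1/2}.\end{aligned}$$

Let $u\ge0$ minimize $\Omega$ to within $1/n$, and put

$$\hat\theta=\frac1n\sum_iu_i\,b(X_i,X_i')\,\hat q(X_i')-\frac1n\sum_jK_u(V_j')\,\hat q(V_j').$$

### 3.4 SpectralReplay

**Algorithm 1.**

1. Learn $\hat k\in\mathcal F$ from $\lceil N/2\rceil$ transitions, using a subroutine RepLearn.
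2. Let $G$ be the least odd integer with $G\ge8\log(2/\delta)$. Set $n=\lfloor N/(12G)\rfloor$ and $m=\lfloor n/\sqrt{\log n}\rfloor$.
3. From the remaining data, form $G$ disjoint folds. Each holds a pilot, a stream and the three samples of Section 3.3.
4. In each fold, with fresh random numbers, compute $\hat\rho_{\rm odd}+\hat\rho_{\rm even}-\hat\rho_\emptyset+\gamma\hat\theta$.
5. Return the median $\hat\rho$ of these $G$ values.

**Remark (running time).** Step 4 uses $O(N^2|\mathcal F|)$ evaluations of representations, and $O(N^3)$ operations for the replays. In the variables $u_i\kappa(X_i)$, the function $\Omega$ is $O(1)$-Lipschitz. Since $\Omega(0)\le1$, it has a minimizer in $[0,n^2]^n$ in these variables. Projected subgradient descent therefore finds $u$ in polynomial time.

## 4 Theoretical Guarantee

**Representation learning error.** Put $h^2(x)=\int(\sqrt k-\sqrt{\hat k})^2(x,y)\,\nu(dy)$. We need the following property of RepLearn.

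**Claim 1.** With probability at least $1-\delta/2$, $\nu[h^2]\le\alpha$.

Any subroutine with the $L^1$ guarantee $\xi$ of Hu et al. satisfies the claim with $\alpha=\xi$. Maximum likelihood satisfies it with $\alpha=\min\{2,4\log(2|\mathcal F|/\delta)/N\}$; see Appendix A.

**Policy evaluation error.** Let $\delta\in(0,1/2)$ and $\iota=\log(2/\delta)$. We assume $n\ge3$, which holds once $N\ge c\iota$.

**Theorem 1 (Main Theorem).** Suppose RepLearn satisfies Claim 1. Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$|\hat\rho-\rho|\lesssim\sqrt{\frac{B\iota}N}+B\alpha+\frac{B\iota\log(2|\mathcal F|)}N+\frac{\mathsf R_m}m.$$

*Proof sketch.* There are three sources of error.

- *Representation error.* The path densities of the replays satisfy a product identity. It bounds the bias of their combination by squared Hellinger distances.
- *Replay error.* A replay reads many items. However, apart from a rare event, it accepts any given item with probability $O(B/n)$. We show that this probability bounds the variance caused by sharing the stream.
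- *First-step error.* The value $\Omega(u)$ controls the error of $\hat\theta$, and the unknown weights $dp_0/d\nu$ make $\Omega$ small.

Appendix B gives the full proof. ∎

Since $1/m\lesssim\iota\sqrt{\log N}/N$, Lemma 1 gives the following.

**Corollary 1.** Let RepLearn be maximum likelihood, and let $d\le\infty$ be the rank of $k$. With probability at least $1-\delta$,

$$|\hat\rho-\rho|\lesssim\sqrt{\frac{C\iota}{(1-\gamma)N}}+\frac{\iota}{(1-\gamma)N}\Big(C\log(2|\mathcal F|)+\min\{Cd,\|k\|_\infty\}\sqrt{\log N}\Big).$$

Only the true representation enters the last term. The bounded case covers the condition used in the contrastive-learning analysis of Hu et al. If both $d$ and $\|k\|_\infty$ are infinite, Theorem 1 still gives consistency.

**Lower bounds.** The next theorem holds even under the additional linearity assumptions of Hu et al.

**Theorem 2.** Let $\gamma\ge1/2$, $C\ge4$ and $N\ge1$. In each case below there are a class $\mathcal F$ and a finite family of finite MDPs sharing $r$, $p_0$, $\pi$ and $\pi_{\rm b}$. Each member satisfies Assumptions 1 and 2 with $\nu=d^{\pi_{\rm b}}$. Its reward is linear in $\phi$ and its initial density is linear in $\mu^\pi$. Every estimator has the stated error on some member.

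(a) For any integer $K\ge2$ and any $\delta\le1/8$, with six-dimensional features and $|\mathcal F|\le K$, with probability greater than $\delta$,

$$|\hat\rho-\rho|\gtrsim\min\Big\{1,\sqrt{\frac{B\log(1/\delta)}N}+\frac{B\log K}N\Big\}.$$

(b) For any integers $D\ge2$ and $d\ge8D$, with $d$-dimensional features and $|\mathcal F|=1$, with probability at least $1/4$,

$$|\hat\rho-\rho|\gtrsim\gamma^{2D}\min\Big\{1,\frac{B\,d^{1-1/D}}{DN}\Big\}.$$

If $d\ge32$ and $1/(1-\gamma)\ge\log d$, the choice $D=\lceil\log d\rceil$ turns (b) into $\min\{1,Bd/(N\log d)\}$. At constant confidence, Corollary 1 is then optimal except for a factor $\log d\sqrt{\log N}$ in the rank term. For every fixed $\gamma\ge1/2$, taking $D$ large shows that the exponent of $d$ cannot be lowered.

In case (b) we have $\xi=0$, yet the error stays bounded away from zero for every $N$ when $d$ is large enough. So no estimator satisfies (1) as a bound on the absolute error with a constant independent of the rank. Hu et al. state (1) for the signed error, by an argument that is symmetric in the sign. That argument applies Hoeffding's inequality to one pair of coefficient vectors, whereas the saddle value needs a uniform bound.

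## 5 Conclusion

The unknown reference measure of a spectral representation has a statistical cost. This cost is of higher order, is at most linear in the rank up to a logarithm, and can be met in polynomial time.

Several gaps remain. The rank term is sharp only up to logarithms, and $\log(1/\delta)$ multiplies our higher-order terms. The leading term is optimal in the worst case, but we do not show that it attains the instance-wise efficiency bound. The first-step correction enumerates $\mathcal F$, and we report no experiments.

# Appendix

## A Representation Learning and the Replay Cost

**Proof of Lemma 1.** The first bound is immediate. For the limit, note that for every $t\ge0$,

$$\frac1m\mathbb E\max_jk(X,Y_j)\le\frac tm+\mathbb E\big(k(X,Y_1)-t\big)_+.$$

Since $\mathbb E\,k(X,Y_1)=1$, it suffices to let $m\to\infty$ and then $t\to\infty$.

For the rank bound we use a barycentric spanner (Awerbuch and Kleinberg, 2008). Among the vectors $\mu^\pi(Y_j)$, choose a basis of their span with maximal volume, indexed by a set $S$ with $|S|\le d$. By Cramer's rule, each $\mu^\pi(Y_j)$ is a combination of this basis with coefficients in $[-1,1]$. As $k\ge0$,

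$$\max_jk(x,Y_j)\le\sum_{i\in S}k(x,Y_i)\quad\text{for all }x.$$

By (3), $\gamma\,d^\pi[k(\cdot,y)]\le C$ for $\nu$-almost every $y$. Integrating over $x$ gives $\mathsf R_m\le Bd$. ∎

**Maximum likelihood.** Let $\hat k$ maximize $\prod_ik'(X_i,X_i')$ over $k'\in\mathcal F$, using $N_0\ge N/2$ pairs. This does not require $\nu$. If $k'$ has mean squared Hellinger error $a$, then

$$\mathbb E\prod_i\sqrt{(k'/k)(X_i,X_i')}=(1-a/2)^{N_0}.$$

By Markov's inequality, $k'$ is selected with probability at most $e^{-Na/4}$. A union bound gives Claim 1.

**Truncation.** From now on fix $\hat k$ with $\nu[h^2]\le\alpha$, and consider one fold. Define

$$\ell(x)=1-\nu[\bar k(x,\cdot)]<1,\qquad\bar P(dy|x)=\frac{\bar k(x,y)}{1-\ell(x)}\nu(dy),\qquad e=h^2+\ell+\frac\kappa m.$$

The $L^1$ distance between $\bar P(\cdot|x)$ and $\hat k(x,\cdot)\nu$ is at most $2\ell(x)$. Hence

$$H^2\big(P(\cdot|x),\bar P(\cdot|x)\big)\le2h^2(x)+4\ell(x)\le4e(x). \tag{4}$$

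For an initial law $p$, let $\eta(p)=\mathbb E\sum_{t<T}e(x_t)$ under the true chain started from $p$, with the pilot held fixed. Write $\eta(x)$ when $p$ is a point mass, and $\eta_0=\eta(p_0)$. Then

$$\eta_0=\frac\gamma{1-\gamma}d^\pi[e]=\gamma\,p_0[e]+\gamma\,(p_0P)[\eta]. \tag{5}$$

**Lemma 2.** Averaging over the pilot, $\mathbb E\,\eta_0\le7B\alpha+9\mathsf R_m/m$.

*Proof.* Put $\kappa^\star(x)=\mathbb E\max_{j\le m}k(x,Y_j)\ge1$. By (2), $\mathbb E\kappa\le3\kappa^\star+2mh^2$.

Let $Y_0$ be a further draw from $\nu$. Then $\mathbb E\ell(x)=\mathbb E(\hat k(x,Y_0)-\kappa(x))_+$. The integrand vanishes unless $Y_0$ gives the strict maximum among the $m+1$ draws. By exchangeability,

$$\mathbb E\ell(x)\le\frac1{m+1}\mathbb E\max_{0\le j\le m}\hat k(x,Y_j)\le\frac{2\,\mathbb E\kappa(x)}m.$$

Thus $\mathbb Ee\le7h^2+9\kappa^\star/m$. Apply (5) and Assumption 1. ∎

## B Sample Complexity Guarantee

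We condition on the pilot until the final paragraph.

### Representation error

Fix an initial law $p$. For $I\subseteq\{0,1,\dots\}$, let $\mathbb P_I$ be the law of $(T,x_0,\dots,x_T)$ when the step leaving time $t$ uses $P$ for $t\in I$ and $\bar P$ otherwise. Let $\mathbb P$ be the true law. Define

$$L_t=\prod_{s<t,\ s\notin I}\frac{\bar k(x_s,x_{s+1})}{(1-\ell(x_s))\,k(x_s,x_{s+1})}\in[0,\infty],\qquad\tau=\min\{t\le T:L_t>4\},$$

with $\tau=\infty$ if there is no such $t$. These are well defined almost surely under both laws. By construction,

$$\mathbb P_I(t\le T,\ t<\tau,\ x_t\in\cdot)\le4\,\mathbb P(t\le T,\ x_t\in\cdot). \tag{6}$$

The next lemma is a form of Hellinger subadditivity. We prove it because we also need the stopping time.

**Lemma 3.** $\mathbb P_I(\tau<\infty)\le32\eta(p)$ and $H^2(\mathbb P_I,\mathbb P)\le48\eta(p)$.

*Proof.* Under $\mathbb P$, given $T>t$ and the path up to time $t$, (4) shows that $\sqrt{L_{t+1}}$ has mean at least $\sqrt{L_t}(1-2e(x_t))$. Before time $\tau$ we have $\sqrt{L_t}\le2$. So the two laws of the path stopped at $\tau\wedge T$ have squared Hellinger distance

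$$2-2\,\mathbb E\sqrt{L_{\tau\wedge T}}\le8\eta(p).$$

On $\{\tau<\infty\}$ the stopped densities satisfy $f_I\ge4f$, and hence $(\sqrt{f_I}-\sqrt f)^2\ge f_I/4$. This gives $\mathbb P_I(\tau<\infty)\le32\eta(p)$ and $\mathbb P(\tau<\infty)\le8\eta(p)$.

For the full paths, the event $\{\tau=\infty\}$ contributes at most $8\eta(p)$ to $H^2$. Its complement contributes at most the sum of these two probabilities. ∎

For $p=p_0$, let $\rho_I$ be the mean of $r(x_T)$ under $\mathbb P_I$.

**Lemma 4.** $\big|\rho_{\rm odd}+\rho_{\rm even}-\rho_\emptyset+\gamma\,p_0(P-\bar P)q-\rho\big|\lesssim\eta_0$.

*Proof.* Let $+$ denote the set $\{1,2,\dots\}$. Take densities $f_I$ of $\mathbb P_I$ given $T$, with respect to $p_0\otimes\nu^{\otimes T}$. Comparing the factors of each step gives $f_{\rm odd}f_{\rm even}=f_\emptyset f_+$. Therefore

$$f_{\rm odd}+f_{\rm even}-f_\emptyset-f_+=\big(\sqrt{f_{\rm odd}}-\sqrt{f_{\rm even}}\big)^2-\big(\sqrt{f_\emptyset}-\sqrt{f_+}\big)^2.$$

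By Lemma 3 and the triangle inequality for $H$, both squares have integral $O(\eta_0)$ after averaging over $T$. Integrate against $r(x_T)$, and use $\rho-\rho_+=\gamma\,p_0(P-\bar P)q$. ∎

### Replay error

**Lemma 5.** For $I\in\{\emptyset,\mathrm{odd},\mathrm{even}\}$ and every $x$,

$$\mathbb E|\hat\rho_I-\rho_I|\lesssim\sqrt{B/n}+\eta_0,\qquad\mathbb E\big(\hat q(x)-q(x)\big)^2\lesssim1/n+\eta(x).$$

*Proof.* Extend the stream to an infinite i.i.d. sequence, and consider one replay started from $p$. An item $(y,y')$ accepted at $x_t$ has $y\sim\bar P(\cdot|x_t)$ and $y'\sim P(\cdot|y)$. The set $I$ contains neither $0$ nor two consecutive integers, so the path has law $\mathbb P_I$.

Let $S$ be the number of items read. Given the past, the number $S_t$ read for a simulated step from $x_t$ has mean $2\kappa(x_t)/(1-\ell(x_t))$. Separating the cases $\ell\le1/2$ and $\ell>1/2$ gives

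$$\mathbb E\big[\min\{S_t/n,1\}\mid\text{past}\big]\le4\kappa(x_t)/n+2\ell(x_t)\le4e(x_t).$$

By (6) and Lemma 3,

$$\mathbb E\min\{S/n,1\}\le\mathbb P_I(\tau<\infty)+16\eta(p)\lesssim\eta(p). \tag{7}$$

The finite stream runs out only if $S>n$. This changes the mean output by $O(\eta(p))$.

Given the stream, an average of $n$ replays has variance at most $1/n$. It remains to control the mean output given the stream. A replay is a selector in the sense of Appendix D, with seed $(x_0,T,J)$.

*Start from $p_0$.* Call an acceptance bad if it makes $L_t>4$. A bad acceptance occurs with probability at most $32\eta_0$. Fix an index $j$ and a set $A$ of pairs. The stream is shift invariant, and different values of $J$ place item $j$ at different positions in the reading order. Hence

$$\begin{aligned}&\Pr(\text{item }j\text{ is accepted, no acceptance up to }j\text{ is bad},\ Z_j\in A)\\&\qquad\le\frac1n\,\mathbb E\,\#\{\text{items in }A\text{ accepted before the first bad acceptance}\}\\&\qquad\le\frac4n\sum_{t\ge1}\gamma^t\int_A(p_0P^t)(dy)\,P(dy'|y)\le\frac{4B}n\Pr(Z_j\in A).\end{aligned}$$

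The second inequality uses (6) and the fact that badness does not depend on $y'$. The third uses Assumption 1. Lemma 8 with $W=4B/n$ now proves the first claim.

*Start from $x$.* Whether item $j$ is read is independent of $Z_j$. By (7), the probability that it is read is at most $\frac1n\sum_{s=1}^n\Pr(S\ge s)\lesssim\eta(x)$. By Lemma 7, the mean output given the stream has variance $O(\eta(x))$. Its squared bias is $O(\eta(x))$ by Lemma 3 and (7). ∎

Apply (2) with $g=q-\hat q$, followed by (4), Lemma 5 and (5). This gives

$$\mathbb E\,\gamma\big|p_0(P-\bar P)(q-\hat q)\big|\lesssim1/n+\eta_0. \tag{8}$$

### First-step error

**Lemma 6.** Given $\hat q$, with probability at least $0.9$,

$$\big|\hat\theta-p_0(P-\bar P)\hat q\big|\lesssim\varepsilon_0:=\sqrt{\frac B{\gamma n}}+B\alpha+\frac{B\log(2|\mathcal F|)}n+p_0[e].$$

*Proof.* We use six events, each with failure probability at most $0.01$.

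*Step 1: the target.* Define

$$\Delta(x)=\int\hat q(y)\,b(x,y)\,(k-\hat k)(x,y)\,\nu(dy).$$

Then $|\Delta|\le\min\{1,2h\}$. We have $\int(1-b)\hat k\,d\nu=\ell$, and (2) gives $\int(1-b)k\,d\nu\le2\ell+2h^2$. Since $\bar P$ is within $2\ell$ of $\hat k\nu$ in $L^1$, it follows that $|\Delta-(P-\bar P)\hat q|\lesssim e$. It therefore suffices to compare $\hat\theta$ with $p_0[\Delta]$.

*Step 2: the minimum of $\Omega$ is small.* Let $w_0=dp_0/d\nu\le B$ and $u_i^\star=w_0(X_i)$. Condition on the $V_j$, fix $f=\hat\Delta_{k'}$, and put $v=p_0[f^2]$. The averages

$$\langle u^\star,f\rangle,\qquad\hat p_0[f],\qquad\langle u^\star,f^2\rangle$$

have means $p_0[f]$, $p_0[f]$ and $v$. Their summands are bounded by $B$ and have variance at most $Bv$. By Bernstein's inequality and a union bound over $\mathcal F$, each average is within $v/4+cB\log(2|\mathcal F|)/n$ of its mean. The first term of $\Omega(u^\star)$ is then $O(B\log(2|\mathcal F|)/n)$.

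The next three terms have means at most $B\alpha$, $p_0[\kappa]/m$ and $\sqrt{B/n}$.

For the last term, (2) gives $\bar k\le k_1+k_2$, where

$$k_1=\min\{2k,n\},\qquad k_2=2k\,\mathbf 1\{\kappa>n\}+2\big(\sqrt k-\sqrt{\hat k}\big)^2.$$

Bounding the Euclidean norm by the sum of the entries, the contribution of $k_2$ has mean at most $2p_0[\kappa/n+h^2]$. For $k_1$, use $k_1^2\le2nk$ and (3):

$$\mathbb E\langle u^\star,k_1(\cdot,V_j)\rangle^2\le4\int p_0[k(\cdot,y)]^2\,\nu(dy)+2\nu[w_0^2]\le\frac{4B}\gamma+2B.$$

Its contribution has mean at most $\sqrt{6B/(\gamma n)}$. By Markov's inequality, the chosen weights satisfy

$$\Omega(u)\le\Omega(u^\star)+1/n\lesssim\varepsilon_0.$$

*Step 3: bias.* Write $\hat\Delta=\hat\Delta_k$ for the true $k$, and fix $x$. Before clipping, the mean of $\hat\Delta(x)$ differs from $\Delta(x)$ by at most $\int(k-2\hat k)_+d\nu\le2h^2$. Its variance is at most $6\kappa h^2/n$, because

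$$b^2\big(\min\{k,2\hat k\}-\hat k\big)^2\le6\,b^2\hat k\,\big(\sqrt k-\sqrt{\hat k}\big)^2\quad\text{and}\quad b^2\hat k\le\kappa.$$

Set $s=(|\hat\Delta-\Delta|-\kappa/n)_++h^2$. The inequality $(|z|-a)_+\le z^2/(4a)$ with $a=\kappa/n$ gives $\mathbb Es(x)\le5h^2(x)$. Two applications of Markov's inequality yield

$$\frac1n\sum_is(X_i)\lesssim\alpha,\qquad\big|\hat p_0[\hat\Delta]-p_0[\Delta]\big|\lesssim n^{-1/2}+p_0[e].$$

Also $\hat\Delta^2\le8h^2+4|\hat\Delta-\Delta|$. Consequently

$$\big\langle u,|\hat\Delta-\Delta|+\hat\Delta^2\big\rangle\lesssim\langle u,\kappa\rangle/n+\alpha\|u\|_\infty\le\Omega(u).$$

Since $k\in\mathcal F$, the first term of $\Omega$ gives $|\langle u,\hat\Delta\rangle-\hat p_0[\hat\Delta]|\le\Omega(u)+\langle u,\hat\Delta^2\rangle$. Together these bounds show that $|\langle u,\Delta\rangle-p_0[\Delta]|\lesssim\varepsilon_0$.

*Step 4: noise.* The weights do not depend on the $X_i'$ or the $V_j'$. Given all other variables, $\hat\theta$ has mean $\langle u,\Delta\rangle$ and variance at most $\|u\|_2^2/n^2+\nu[K_u^2]/n$.

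Put $g_{ii'}(y)=\bar k(X_i,y)\bar k(X_{i'},y)$, which lies in $[0,\kappa(X_i)\kappa(X_{i'})]$. By Bernstein's inequality and a union bound over the $n^2$ pairs,

$$\nu[g_{ii'}]\le\frac2n\sum_jg_{ii'}(V_j)+\frac{c\log n}n\,\kappa(X_i)\kappa(X_{i'}).$$

Multiply by $u_iu_{i'}/n^3\ge0$ and sum. As $\sqrt{\log n}/n\le1/m$,

$$\frac{\nu[K_u^2]}n\le\frac2{n^2}\sum_jK_u(V_j)^2+c\,\frac{\langle u,\kappa\rangle^2}{m^2}\lesssim\Omega(u)^2.$$

Chebyshev's inequality gives $|\hat\theta-\langle u,\Delta\rangle|\lesssim\Omega(u)\lesssim\varepsilon_0$. ∎

### Conclusion

*Proof of Theorem 1.* Combine Lemmas 4, 5 and 6 with (8), using $\gamma p_0[e]\le\eta_0$. Apply Markov's inequality to the bounds in expectation, including Lemma 2. With probability at least $3/4$, the error of one fold is at most

$$c\Big(\sqrt{\frac Bn}+B\alpha+\frac{B\log(2|\mathcal F|)}n+\frac{\mathsf R_m}m\Big).$$

Given $\hat k$, the folds are independent. By Hoeffding's inequality, their median violates this bound with probability at most $e^{-G/8}\le\delta/2$. Claim 1 fails with probability at most $\delta/2$. Finally, $n\gtrsim N/\iota$. ∎

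## C Lower Bounds

All instances start at a state $s_0$ and have absorbing states $s_+$ and $s_-$. The reward is one at $s_+$ and zero elsewhere. The actions are $+1$, $-1$ and $0$, and the target policy always plays $+1$.

At $s_0$, the behavior policy plays each of $\pm1$ with probability $p=2/C$. Otherwise it plays $0$, which leads to $s_-$. Unless stated otherwise, it plays $+1$ at all other states. Ratios $0/0$ are set to zero.

We use two standard testing bounds (Tsybakov, 2009, Chapter 2). For any test between two laws, the larger error probability is at least $(1-\mathrm{TV})/2$, and at least $e^{-\mathrm{KL}}/4$.

### C.1 Proof of Theorem 2(a)

The construction uses aligned perturbations, as in Robins et al. (2009). Add states $1,\dots,M$, at which the behavior policy is uniform on $\pm1$. Take $v,v'\in[-\frac12,\frac12]^M$ with $\sum_iv_i=0$.

From $s_0$, action $a=\pm1$ leads to $i$ with probability $(1+av_i)/M$. From $i$, action $a$ leads to $s_\pm$ with probability $(1\pm av_i')/2$. Then

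$$\rho=\frac{\gamma^2}{2M}\sum_i(1+v_i)(1+v_i').$$

The behavior policy follows the target forever with probability $p/2=1/C$, so Assumption 1 holds. The perturbations cancel under the behavior policy, so $\nu$ does not depend on $(v,v')$. Taking $\mathcal F$ to be the representations of the chosen instances therefore satisfies Assumption 2.

All next-state laws lie in the span of four signed measures: the uniform law on $\{1,\dots,M\}$, the vector $v$, and the point masses at $s_\pm$. One more dual coordinate, with zero primal partner, represents $p_0$. One more primal coordinate, with zero dual partner, represents $r$. Six dimensions thus suffice.

The state-action pairs whose transitions are perturbed have total mass $\omega=2p(1-\gamma)(1+\gamma)\le8/B$.

*The class-size term.* Let $K'=\lfloor K/2\rfloor$, and let $M>K'$ be a power of two. Choose $K'$ orthogonal sign vectors $z$ with zero sum from a Hadamard matrix. Under hypothesis $\pm$, draw $z$ uniformly among them and set $(v,v')=(\beta z,\pm\beta z)$. The value is $\gamma^2(1\pm\beta^2)/2$.

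Consider one-sample likelihood ratios relative to $v=v'=0$. Within one hypothesis, the ratios for $z$ and $z'$ have inner product $1+\omega\beta^2\mathbf 1\{z=z'\}$. Each mixture therefore has $\chi^2$-divergence $((1+\omega\beta^2)^N-1)/K'$ from the unperturbed law. Choose

$$\beta^2=\min\Big\{\frac14,\frac{\log(1+K'/4)}{N\omega}\Big\}.$$

Both divergences are then at most $1/4$, so the two mixtures are within $1/2$ of each other in total variation. With probability at least $1/4$, on some instance, the error is at least $\gamma^2\beta^2/2\gtrsim\min\{1,B\log K/N\}$.

*The leading term.* Use the two instances $v=0$, $v'=\pm\beta\mathbf 1$. Their values differ by $\gamma^2\beta$. For $\beta\le1/2$ their KL divergence is at most $N\omega\beta\log\frac{1+\beta}{1-\beta}<3N\omega\beta^2$. Take $\beta^2=\min\{1/4,\log(1/(4\delta))/(3N\omega)\}$. On one instance, with probability greater than $\delta$, the error is at least $\gamma^2\beta/2\gtrsim\min\{1,\sqrt{B\log(1/\delta)/N}\}$.

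Choosing the family with the larger bound proves (a). ∎

### C.2 Proof of Theorem 2(b)

We hide parities in the data distribution. Let $M=\lfloor(d-4)/(4D)\rfloor\ge d/(16D)$. Add states $(t,i,z,z')$ with $1\le t\le2D$, $1\le i\le M$ and $z,z'\in\{\pm1\}$. Group them into *cells* $(t,i,z)$. The states $s_0$, $s_+$ and $s_-$ are cells by themselves.

An instance is an array of signs $\chi_{t,i}$. To *enter* cell $(t,i,z)$ means to move to the state $(t,i,z,z\chi_{t,i})$. For $\beta\in(0,1]$, the transitions are as follows.

- From $s_0$, action $a=\pm1$ enters each cell $(1,i,a)$ with probability $\beta/M$, and otherwise leads to $s_-$.
- From $(t,i,z,z')$, every action enters $(t+1,i,z')$ if $t<2D$, and leads to $s_{z'}$ if $t=2D$.

Under hypothesis $\pm$, the signs are uniform subject to $\prod_t\chi_{t,i}=\pm1$ for every $i$. The value is $\beta\gamma^{2D+1}$ under $+$ and zero under $-$.

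*The assumptions hold.* The policies differ only at $s_0$, so $d^\pi\le\nu/p\le C\nu$. Cell $(t,i,z)$ has mass $(1-\gamma)\gamma^tp\beta/M$, and $s_+$ has mass $\gamma^{2D+1}p\beta$. Thus no cell mass depends on $\chi$. For each cell $A$ put

$$\phi_A(x)=\Pr(\text{next state}\in A\mid x),\qquad\mu_A^\pi(s,a)=\frac{\pi(a|s)}{\pi_{\rm b}(a|s)}\cdot\frac{\mathbf 1\{s\in A\}}{\nu(A)}.$$

These features do not depend on $\chi$. In each instance, each cell contains exactly one reachable state, so $P(dy|x)=\phi(x)^\top\mu^\pi(y)\,\nu(dy)$. The coordinate of $\{s_0\}$ represents $p_0$. With one more coordinate for the reward, the dimension is $4DM+4\le d$, and we pad with zeros.

*The hypotheses are hard to distinguish.* Label each sample by the cell of its first state and its action. If that state is $s_0$, include the cell of the next state. The law of the labels does not depend on $\chi$.

Given its label, a sample starting in cell $(t,i,z)$ is determined by $\chi_{t,i}$ and, if $t<2D$, by $\chi_{t+1,i}$. We say that it *touches* these signs. A sample starting at $s_0$ touches at most one sign $\chi_{1,i}$, and the remaining samples touch none.

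If every index $i$ has an untouched sign, the touched signs are independent and uniform under both hypotheses. The total variation distance is therefore at most the probability that all signs of some index are touched.

One sample touches at most one sign with even $t$. It touches a given such sign with probability at most $4(1-\gamma)p\beta/M=8\beta/(BM)$. Touching all $D$ even signs of an index takes $D$ distinct samples, so

$$\mathrm{TV}\le M\Big(\frac{8N\beta}{BM}\Big)^D.$$

This is at most $1/2$ for $\beta=\min\{1,\frac{BM}{8N}(2M)^{-1/D}\}$. With probability at least $1/4$, on some instance, the error is at least $\beta\gamma^{2D+1}/2$. The bounds $d/(16D)\le M\le d/2$ complete the proof. ∎

## D Technical Lemmas

Let $Z=(Z_1,\dots,Z_L)$ have independent coordinates. A *selector* draws a seed independently of $Z$ and passes over the items once. Its record $\sigma_j$ consists of the seed and the indices and values of the items accepted up to time $j$. Using a fresh coin, it accepts item $j$ with probability $a_j(\sigma_{j-1},Z_j)\le1/2$. The values of rejected items are not recorded.

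**Lemma 7 (variance of a selector).** Suppose $\Pr(\text{item }j\text{ is accepted}\mid Z_j)\le W$ almost surely for every $j$. Then for every bounded $f$,

$$\operatorname{Var}\big(\mathbb E[f(\sigma_L)\mid Z]\big)\le2W\operatorname{Var}\big(f(\sigma_L)\big).$$

*Proof.* We prove the inequality for $\sigma_j$ and all bounded $f$ by induction on $j$. For $j=0$ the left side is zero.

Write $\sigma=\sigma_{j-1}$. Let $D_z(\sigma)$ be the change in $f$ when item $j$ is accepted with value $z$, and put $f_z=f+a_j(\cdot,z)D_z$. Define

$$U=\mathbb E_z\operatorname{Var}\big(f_z(\sigma)\big),\qquad V=\mathbb E\big[a_j(\sigma,Z_j)D_{Z_j}(\sigma)^2\big],$$

where $z$ has the law of $Z_j$. The item $Z_j$ is independent of $(\sigma,Z_1,\dots,Z_{j-1})$. Conditioning on it gives

$$\operatorname{Var}\big(\mathbb E[f(\sigma_j)\mid Z]\big)=\mathbb E_z\operatorname{Var}\big(\mathbb E[f_z(\sigma)\mid Z_1,\dots,Z_{j-1}]\big)+\operatorname{Var}_z\big(\mathbb E[a_j(\sigma,z)D_z(\sigma)]\big).$$

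The first term is at most $2WU$ by induction. The second is at most $WV$ by Cauchy–Schwarz, since $\mathbb E\,a_j(\sigma,z)\le W$.

On the other hand, conditioning first on $Z_j$ and then on $\sigma$ gives

$$\operatorname{Var}\big(f(\sigma_j)\big)\ge U+\mathbb E\big[a_j(1-a_j)D_{Z_j}^2\big]\ge U+V/2.$$

Comparing the two bounds completes the induction. ∎

**Lemma 8 (rare bad acceptances).** Declare some acceptances *bad*, as a function of $(j,\sigma_{j-1},Z_j)$. Suppose a bad acceptance occurs with probability at most $\epsilon$. Suppose also that, almost surely for every $j$,

$$\Pr(\text{item }j\text{ is accepted and no acceptance up to }j\text{ is bad}\mid Z_j)\le W.$$

Then for every $f$ with values in $[0,1]$,

$$\mathbb E\big|\mathbb E[f(\sigma_L)\mid Z]-\mathbb Ef(\sigma_L)\big|\le\sqrt{W/2}+4\epsilon.$$

*Proof.* Let $g_j(\sigma)$ and $b_j(\sigma)$ be the probabilities of a good and a bad acceptance from record $\sigma$, averaged over $Z_j$.

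Build a second selector whose seed also contains independent uniform variables $U_1,\dots,U_L$. While alive, it makes good acceptances with the original probabilities and never makes a bad one. If it does not accept item $j$, it dies when $U_j\le b_j/(1-g_j)$. Once dead, it accepts nothing. Whether it is alive is determined by its record, so it is indeed a selector.

Averaged over $Z_j$ and $U_j$, it dies at step $j$ with probability $b_j$. Its history before death therefore has the same law as the original history before the first bad acceptance. Hence it dies with probability at most $\epsilon$, and it satisfies the hypothesis of Lemma 7. Its mean output given $Z$ has variance at most $W/2$.

Run both selectors with the same data, original seed and coins. They accept the same items unless the first makes a bad acceptance or the second dies, which has probability at most $2\epsilon$. Their conditional means thus differ by at most $2\epsilon$ in $L^1$, and their means differ by at most $2\epsilon$. The triangle inequality completes the proof. ∎
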